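# A Variable-Degree Inexact Newton-Like Method for Inverse Eigenvalue Problems with a Convergence Radius Independent of the Gaps and the Jacobian

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inverse eigenvalue problem for an affine family of real symmetric matrices. The inexact Newton-like method of Chan, Chung and Xu converges superlinearly when the given eigenvalues are distinct and the Jacobian at the solution is nonsingular. We replace its Jacobian equation by a polynomial model of adaptively chosen degree, and remove both assumptions. From every point within a distance δ of a solution, isolated or not, the new method converges Q-quadratically after finitely many restarts. The radius δ depends only on the dimensions, a norm bound for the data, and the parameters of the method. Degeneracy raises the cost of a step instead. This cost grows with the degree, which we bound, and is exponential in the number of directions along which the Jacobian of the well-separated eigenvalues is small.

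*AMS subject classification:* 65F18, 65F10, 65H10.

*Key words:* Inverse eigenvalue problem, inexact Newton-like method, multiple eigenvalues, singular Jacobian.

## 1 Introduction

Let $A_0,\dots,A_m$ be real symmetric $n\times n$ matrices. For $c\in\mathbb R^m$, put
$$A(c)=A_0+L(c),\qquad L(c)=\sum_{j=1}^m c_jA_j, \tag{1.1}$$
and let $\lambda_1(c)\le\dots\le\lambda_n(c)$ be the eigenvalues of $A(c)$. Given $\lambda_1^*\le\dots\le\lambda_n^*$, the inverse eigenvalue problem (IEP) asks for a point of
$$S=\{c:\ \lambda_j(c)=\lambda_j^*,\ 1\le j\le n\}.$$

Newton-like methods for the IEP were developed by Friedland, Nocedal and Overton [4]. Chan, Chung and Xu [3] showed that the inner linear systems can be solved inexactly, with a fixed tolerance in the inverse power step, while a Q-order $\beta\in(1,2]$ is kept. They assume distinct eigenvalues and a nonsingular Jacobian. Shen, Li and Yao [14] extended the analysis to multiple eigenvalues. Other methods for that case appear in [1, 15], and Wang and Shen [17] reach cubic root-convergence. To our knowledge, all these analyses need the Jacobian, or a substitute for it, to be nonsingular. Their neighborhoods of convergence depend on its conditioning and on the eigenvalue gaps.

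For general polynomial systems, fast convergence at singular zeros can be restored by deflation [7, 10], which requires the correct ranks at the zero. There are also methods for semiregular zeros [19] and for corank one [5, 8]. Here too the neighborhood depends on the zero. The algorithm of Renegar [12] is global, but its cost is exponential in the total number of unknowns.

In this paper, we extend the method of [3] so that it converges near every solution of every IEP of the form (1.1). The main result is Theorem 4.7. For any $q>1$ there is a radius $\delta$, *independent of the eigenvalue gaps and of the Jacobian*, such that from any point within $\delta$ of $S$ the method restarts finitely often and then converges to some $\hat c\in S$ with
$$\|c^{k+1}-\hat c\|\le 3\cdot2^{q-1}\|c^k-\hat c\|^q,\qquad k=0,1,\dots.$$
The inverse power step still uses a fixed tolerance. The additional work consists of linear solves and of $\kappa$ eigenvalue problems of order $(2p+1)^\kappa$. Here $p$ is the degree of the model and $\kappa$ is the number of nearly singular directions. The degree depends on the problem, and we bound it by the constants of a Łojasiewicz inequality. The theorem of [3] is recovered with $p=1$ and $\kappa=0$.

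Several ingredients are known. Block equations for multiple eigenvalues come from [4], and we eliminate the regular variables by a Lyapunov–Schmidt reduction [16]. Higher-order models for singular equations go back to Schnabel and Frank [13]. Regularized Taylor models are studied in [11, 18], and [18] proves superlinear convergence at degenerate, locally uniformly convex minimizers when the degree is large enough. We minimize our model by the device of Hanzon and Jibetean [6]. Our contribution is a model built from inexact eigenvectors and inexact solves, with an error estimate whose constants are independent of the singularity, the gaps and the degree.

The method of [3] is reviewed in §2 and extended in §3. Convergence is proved in §4. Examples and the cost are discussed in §5.

## 2 The Inexact Newton-Like Method

In this section only, let $m=n$ and $A_0=0$. If the eigenvalues of $A(c)$ are distinct, with unit eigenvectors $q_i(c)$, their Jacobian is $[J(c)]_{ij}=q_i(c)^TA_jq_i(c)$. A Newton step then reads $J(c^k)c^{k+1}=\lambda^*$. The method of [3] approximates both the eigenvectors and the solution of this equation. Throughout, $\|\cdot\|$ is the 2-norm.

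**Algorithm 1: The Inexact Newton-Like Method**

1. Obtain $c^1$ from $c^0$ by a Newton step, and set $p_i^0=q_i(c^0)$.
2. For $k=1,2,\dots$:
   - (a) Find $v_i^k$ with $\|(A(c^k)-\lambda_i^*I)v_i^k-p_i^{k-1}\|\le1/4$, and set $p_i^k=v_i^k/\|v_i^k\|$.
   - (b) Set $[J_k]_{ij}=(p_i^k)^TA_jp_i^k$.
   - (c) Find $c^{k+1}$ with $\|J_kc^{k+1}-\lambda^*\|\le\max_i\|v_i^k\|^{-\beta}$.

By [3, Theorem 4.7], Algorithm 1 converges locally with Q-order $\beta\in(1,2]$ if the $\lambda_i^*$ are distinct and $J(c^*)$ is nonsingular at the solution $c^*$. The radius obtained there tends to zero with the smallest gap and with the smallest singular value of $J(c^*)$. When $J(c^*)$ is singular, even the exact Newton method may converge only linearly, see Example 5.1.

## 3 The Variable-Degree Method

We return to (1.1) and fix parameters
$$0\le\theta<1,\qquad \tau>0,\qquad 0<\gamma\le1,\qquad \beta>1,\qquad p=\lceil\beta\rceil-1 .$$
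The thresholds $\tau$ and $\gamma$ are arbitrary. They need not reveal a rank or a multiplicity.

Call a value occurring in $\lambda^*$ *separated* if its distance from every different value in $\lambda^*$ is at least $\gamma$. Let $\mu_1,\dots,\mu_N$ be the separated values, with multiplicities $n_1,\dots,n_N$. We compute no eigenvectors for the other $t=n-\sum n_i$ eigenvalues. They are controlled through
$$g(c)=\Big(\operatorname{tr}A(c)^l-\sum_{j=1}^n(\lambda_j^*)^l\Big)_{l=1}^t .$$
Define
$$\rho(c)=\max\Big\{\|g(c)\|_\infty,\ \max_{j:\ \lambda_j^*\text{ separated}}|\lambda_j(c)-\lambda_j^*|\Big\},$$
where empty terms are omitted. A multiset of $t$ numbers is determined by its first $t$ power sums. Hence $\rho(c)=0$ if and only if $c\in S$.

A tuple of matrices is identified with the vector of all its entries. For a polynomial $F(z)=\sum_\alpha F_\alpha z^\alpha$ with vector or matrix coefficients, $[F]_\ell$ denotes the sum of its terms of degree at most $\ell$.

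**Algorithm 2: The Method of Degree $p$**

1. Given $c^0$, let the columns of $\tilde P_i\in\mathbb R^{n\times n_i}$ be orthonormal eigenvectors of $A(c^0)$ for those $\lambda_j(c^0)$ with $\lambda_j^*=\mu_i$.
2. For $k=0,1,\dots$, write $c=c^k$ and $B_i=A(c)-\mu_iI$, and carry out (a)–(d).

**(a)** *Inverse power step.* For $1\le i\le N$, find $P_i\in\mathbb R^{n\times n_i}$ with orthonormal columns and a square matrix $G_i$ such that
$$B_iP_i=(\tilde P_i+T_i)G_i,\qquad\|T_i\|\le\theta. \tag{3.1}$$
Set $\omega=\omega_k=\max\{\|G_1\|,\dots,\|G_N\|,\|g(c)\|_\infty\}$. Stop if $\omega=0$.

**(b)** *Splitting.* Define the approximate Jacobian by $Jh=(P_i^TL(h)P_i)_{i=1}^N$. Choose an orthogonal $m\times m$ matrix $[U,Z]$, where either block may be empty, with
$$\|JUy\|\ge\tau\|y\|\quad\text{for all }y. \tag{3.2}$$
Let $\kappa$ be the number of columns of $Z$. Set $\sigma=\beta$ if $\kappa=0$, and $\sigma=p+1$ otherwise. Put $\sigma_\ell=\min\{\ell+1,\sigma\}$.

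**(c)** *Linear solves.* Let $z\in\mathbb R^\kappa$ be a variable, and set $h_0=Zz$, $X_{i,0}=P_i$ and $M_i=B_i+P_iP_i^T$. For $\ell=1,\dots,p$, compute polynomials $y_\ell$, $h_\ell$, $X_{i,\ell}$ in $z$, of degree at most $\ell$, from
$$b_\ell=\Big(\big[P_i^T(B_i+L(h_{\ell-1}))X_{i,\ell-1}\big]_\ell\Big)_{i=1}^N, \tag{3.3}$$
$$JUy_\ell=-b_\ell+r_\ell,\qquad h_\ell=h_{\ell-1}+Uy_\ell, \tag{3.4}$$
$$M_iX_{i,\ell}=P_i-[L(h_\ell)X_{i,\ell-1}]_\ell+R_{i,\ell}. \tag{3.5}$$
The systems are solved coefficient by coefficient, (3.4) in the least squares sense. With $\bar r_\ell$ the orthogonal projection of $r_\ell$ onto the range of $JU$, the residuals must satisfy
$$\|(\bar r_\ell)_\alpha\|,\ \|(R_{i,\ell})_\alpha\|\le\omega^{\sigma_\ell-|\alpha|},\qquad|\alpha|\le\ell. \tag{3.6}$$

**(d)** *Small problem.* Let $W(z)$ be the vector formed by the matrices $(B_i+L(h_p))X_{i,p}$ and by $g(c+h_p)$. Put
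$$\Phi(z)=\|[W]_p(z)\|^2+\sum_{j=1}^\kappa z_j^{2p+2}.$$
Find $\hat z$ with
$$\Phi(\hat z)\le2\min\Phi+\omega^{2\sigma}. \tag{3.7}$$
Set $s=s^k=h_p(\hat z)$, $c^{k+1}=c+s$ and $\tilde P_i=P_i$.

If the algorithm stops, each $\mu_i$ is an eigenvalue of $A(c)$ of multiplicity at least $n_i$, and $g(c)=0$. Thus $c\in S$. We then regard all further $s^k$ and $\omega_k$ as zero.

To obtain (3.1), solve $B_iV_i=\tilde P_i$ up to a residual $T_i$ of norm at most $\theta$. Then $V_i$ has full column rank, and its QR factorization is $V_i=P_iG_i^{-1}$. The form (3.1) is solvable even when $B_i$ is singular: perturb the shift, solve exactly, and take a limit of the bounded pairs $(P_i,G_i)$. For (3.2), the *standard splitting* takes for $U$ the right singular vectors of $J$ with singular values at least $\tau$.

Step (d) is an eigenvalue problem, as observed for such polynomials in [6]. The function $\Phi$ attains its minimum, and its critical points satisfy equations
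$$z_j^{2p+1}=\psi_j(z),\qquad\deg\psi_j\le2p-1,\qquad1\le j\le\kappa. \tag{3.8}$$
Let $v(z)$ list the $(2p+1)^\kappa$ monomials whose exponents are all at most $2p$. Each substitution of (3.8) lowers the degree. Repeated substitution therefore gives matrices $\Gamma_j$ with $\Gamma_jv(z)=z_jv(z)$ at every critical point, and $v(z)\neq0$. The equations (3.8) form a Gröbner basis, because their leading monomials are pairwise coprime, so the $\Gamma_j$ commute. A minimizer is found by comparing the values of $\Phi$ at their real joint eigenvalues. No genericity is required.

If $\kappa=0$, all polynomials are constants, there is nothing to minimize, and the last solve (3.5) is not needed. Suppose in addition that we are in the setting of §2 with distinct eigenvalues, $t=0$, $\theta=1/4$ and $\beta\le2$. Then $\omega_k=\max_i\|v_i^k\|^{-1}$ and (3.4) reads $J_kc^{k+1}=\lambda^*+r_1$. Thus Algorithm 1 is a special case of Algorithm 2.

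A suitable degree is usually unknown, so we let the method find it.

**Algorithm 3: The Variable-Degree Method**

1. Given $c^0$ and a desired order $q>1$, set $\beta=2$.
2. Run Algorithm 2 from $c^0$. After each step $k\ge1$, test whether
$$\omega_k+\|s^k\|\le\|s^{k-1}\|^q. \tag{3.9}$$
If the test fails, replace $\beta$ by $\beta+1$ and restart from $c^0$.

## 4 Convergence Analysis

Fix $a\ge1$ such that $\|\lambda^*\|_\infty\le a$ and $\|L(h)\|\le a\|h\|$ for all $h$. In Lemmas 4.1–4.5, all constants, including those implied by $O(\cdot)$, depend only on
$$n,\ m,\ a,\ \theta,\ \tau,\ \gamma. \tag{4.1}$$
In particular, they do not depend on $\beta$, $p$ or $\ell$. We first study one step of Algorithm 2 under the conditions
$$c^*\in S,\qquad d:=\|c-c^*\|\le\delta_0,\qquad\|B_i\tilde P_i\|\le\delta_0\quad(1\le i\le N). \tag{4.2}$$
The constant $\delta_0>0$ will be reduced finitely many times.

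Let $B_i^*=A(c^*)-\mu_iI$, and let $\Pi_i$ be the orthogonal projector onto its null space. Then
$$\|B_i-B_i^*\|\le ad,\qquad\Pi_iB_i^*=0,\qquad\|B_i^*x\|\ge\gamma\|(I-\Pi_i)x\|. \tag{4.3}$$
Define $J_*h=(\Pi_iL(h)\Pi_i)_{i=1}^N$, and let $\kappa_*$ be the number of eigenvalues of $J_*^TJ_*$ below $4\tau^2$. Our first lemma concerns the inverse power step.

**Lemma 4.1.** *Under (4.2),*
$$\omega=O(d),\qquad\|B_iP_i\|\le2\omega,\qquad\|P_iP_i^T-\Pi_i\|=O(d),\qquad\|M_i^{-1}\|\le2/\gamma.$$
*For the standard splitting, $\kappa\le\kappa_*$.*

*Proof.* Put $\xi=(1-\theta)/2$. By (4.2) and (4.3), $\|(I-\Pi_i)\tilde P_i\|\le(1+a)\delta_0/\gamma\le\xi$ for small $\delta_0$. Hence, for all $x$,
$$\|\Pi_i(\tilde P_i+T_i)x\|\ge(1-\xi-\theta)\|x\|=\xi\|x\|.$$
Multiplying (3.1) by $\Pi_i$, we obtain
$$\xi\|G_i\|\le\|\Pi_i(B_i-B_i^*)P_i\|\le ad.$$
Also $g(c)=g(c)-g(c^*)=O(d)$. Thus $\omega=O(d)$.

The second bound is immediate from (3.1). It gives $B_i^*P_i=O(d)$, and then $(I-\Pi_i)P_i=O(d)$ by (4.3). The projectors $P_iP_i^T$ and $\Pi_i$ have equal rank, so their distance is $\|(I-\Pi_i)P_i\|$. This proves the third bound. It follows that $M_i=B_i^*+\Pi_i+O(d)$. The eigenvalues of $B_i^*+\Pi_i$ have modulus at least $\gamma$, which gives the fourth bound.

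Finally, $\|Jh\|$ is the norm of the tuple $(P_iP_i^TL(h)P_iP_i^T)_i$. It therefore differs from $\|J_*h\|$ by $O(d)\|h\|\le\tau\|h\|$. The Courant–Fischer theorem gives $\kappa\le\kappa_*$. □

Next we pass from residuals to eigenvalues.

**Lemma 4.2.** *Let $c^*\in S$, $\|x-c^*\|<\gamma/(2a)$ and $\varepsilon\le\gamma/4$. Suppose that $\|g(x)\|_\infty\le\varepsilon$ and that, for all $i$,*
$$\|X_i-P_i\|\le1/2,\qquad\|(A(x)-\mu_iI)X_i\|\le\varepsilon.$$
*Then $\rho(x)\le2\varepsilon$.*

*Proof.* The range of $X_i$ has dimension $n_i$, and $\|(A(x)-\mu_iI)v\|\le2\varepsilon\|v\|$ on it. By the Courant–Fischer theorem for $(A(x)-\mu_iI)^2$, at least $n_i$ eigenvalues of $A(x)$ lie within $2\varepsilon$ of $\mu_i$. If $\lambda_j^*\ne\mu_i$, Weyl's inequality gives $|\lambda_j(x)-\mu_i|>\gamma/2\ge2\varepsilon$. So these eigenvalues are exactly the $\lambda_j(x)$ with $\lambda_j^*=\mu_i$. □

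Taking $x=c$ and $X_i=P_i$, we see that (4.2) implies
$$\rho(c)\le4\omega. \tag{4.4}$$

In the next two lemmas we assume $\omega>0$. To control step (c) uniformly in the degree, we use the norms
$$|F|_u=\sum_\alpha\|F_\alpha\|u^{|\alpha|},\qquad u>0.$$
They are submultiplicative, and truncation does not increase them. If $\|z\|_\infty\le u\le u_0$, then
$$\|F(z)\|\le|F|_u,\qquad\|F(z)-[F]_\ell(z)\|\le(u/u_0)^{\ell+1}|F|_{u_0}. \tag{4.5}$$
There are at most $(m+1)^\ell$ monomials of degree at most $\ell$, and $\sigma_\ell>\ell$ for $\ell\le p$. Hence (3.6) gives
$$|\bar r_\ell|_u,\ |R_{i,\ell}|_u\le((m+1)u)^{\sigma_\ell}\qquad\text{for }u\ge\omega. \tag{4.6}$$

**Lemma 4.3.** *There is a constant $u_0\in(0,1/(m+1)]$ such that, under (4.2), for $\omega\le u\le u_0$ and $0\le\ell\le p$,*
$$|h_\ell|_u=O(u),\qquad|X_{i,\ell}-P_i|_u=O(u).$$

*Proof.* Let $\omega\le u\le1/(m+1)$, so that the quantities in (4.6) are $O(u)$. Write $Y_{i,\ell}=X_{i,\ell}-P_i$. By (3.3), $b_\ell=Jh_{\ell-1}+w$, where
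$$w_i=P_i^TB_iP_i+(B_iP_i)^TY_{i,\ell-1}+P_i^T[L(h_{\ell-1})Y_{i,\ell-1}]_\ell .$$
Let $H=U(JU)^\dagger$, where $\dagger$ denotes the pseudoinverse. By (3.2), $\|H\|\le1/\tau$ and $HJU=U$. Equation (3.4) gives
$$h_\ell=h_{\ell-1}-Hb_\ell+H\bar r_\ell. \tag{4.7}$$
The coefficients of $h_{\ell-1}-Zz$ lie in the range of $U$, and therefore
$$h_\ell=(I-HJ)Zz+H(\bar r_\ell-w).$$
Since $M_iP_i=B_iP_i+P_i$, equation (3.5) becomes
$$M_iY_{i,\ell}=-B_iP_i-[L(h_\ell)(P_i+Y_{i,\ell-1})]_\ell+R_{i,\ell}.$$

Put $\eta_\ell=|h_\ell|_u$ and $\chi_\ell=\max_i|Y_{i,\ell}|_u$. By Lemma 4.1 and the last two equations, there is a constant $C_0\ge m+1$ with
$$\eta_\ell\le C_0(u+u\chi_{\ell-1}+\eta_{\ell-1}\chi_{\ell-1}),\qquad\chi_\ell\le C_0(u+\eta_\ell+\eta_\ell\chi_{\ell-1}).$$
Take $u_0=1/(21C_0^3)$ and $u\le u_0$. We claim that $\eta_\ell\le3C_0u$ and $\chi_\ell\le7C_0^2u$. This holds for $\ell=0$, since $\eta_0=\kappa u$ and $\chi_0=0$. If it holds for $\ell-1$, then $\chi_{\ell-1}\le1/(3C_0)$. Thus $\eta_\ell\le3C_0u$, and $\chi_\ell\le C_0(u+6C_0u)\le7C_0^2u$. □

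We reduce $\delta_0$ so that $\max\{d,\omega\}\le u_0$. Lemma 4.3 with $u=u_0$ shows that every polynomial $F$ truncated in steps (c) and (d) satisfies
$$|F|_{u_0}=O(1). \tag{4.8}$$
We now show that the model nearly reproduces $c^*$, whatever the rank of the Jacobian there.

**Lemma 4.4.** *Assume (4.2), and let $z^*=Z^T(c^*-c)$. Then $\|W(z^*)\|\le(C_1d)^\sigma$ for a constant $C_1$.*

*Proof.* Let the columns of $Q_i$ be an orthonormal basis of the range of $\Pi_i$. By Lemma 4.1, $P_i^TQ_i$ is invertible and $X_i^*=Q_i(P_i^TQ_i)^{-1}$ has norm at most 2. Since $B_i^*X_i^*=0$ and $P_i^TX_i^*=I$,
$$M_iX_i^*=P_i-L(c^*-c)X_i^*. \tag{4.9}$$
Subtracting $M_iP_i=B_iP_i+P_i$ shows that $X_i^*-P_i=O(d)$.

In the rest of this proof, all polynomials are evaluated at $z^*$. Define
$$e_\ell=c+h_\ell-c^*,\qquad E_\ell=\|e_\ell\|+\max_i\|X_{i,\ell}-X_i^*\|.$$
Then $E_0=O(d)$. Moreover $Z^Te_\ell=0$, so $e_\ell$ lies in the range of $U$ and $HJe_\ell=e_\ell$.

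Take $u=\max\{d,\omega\}=O(d)$. By Lemma 4.3, $h_\ell=O(d)$ and $X_{i,\ell}-P_i=O(d)$. By (4.5), (4.6) and (4.8), the truncation errors in (3.3) and (3.5), and the residuals $\bar r_\ell$ and $R_{i,\ell}$, are all $O(\zeta_\ell)$ with $\zeta_\ell=(u/u_0)^{\sigma_\ell}$.

We have $B_i+L(h_{\ell-1})=B_i^*+L(e_{\ell-1})$. Hence the $i$th block of $b_\ell$ is
$$P_i^TL(e_{\ell-1})P_i+P_i^TL(e_{\ell-1})(X_{i,\ell-1}-P_i)+(B_i^*P_i)^T(X_{i,\ell-1}-X_i^*)+O(\zeta_\ell).$$
Thus $b_\ell=Je_{\ell-1}+O(dE_{\ell-1}+\zeta_\ell)$, and (4.7) gives
$$e_\ell=O(dE_{\ell-1}+\zeta_\ell).$$
Subtracting (4.9) from (3.5), we also get
$$M_i(X_{i,\ell}-X_i^*)=-L(h_\ell)(X_{i,\ell-1}-X_i^*)-L(e_\ell)X_i^*+O(\zeta_\ell)=O(dE_{\ell-1}+\zeta_\ell).$$
Consequently there is a constant $C\ge1$ such that
$$E_0\le Cd,\qquad E_\ell\le CdE_{\ell-1}+C(Cd)^{\sigma_\ell},\qquad1\le\ell\le p.$$

Let $C'=2C^2$ and require $C'\delta_0\le1$. Then $E_\ell\le(C'd)^{\sigma_\ell}$ by induction. Indeed, $\sigma_{\ell-1}=\ell$ and $1\le\sigma_\ell\le\ell+1$, so each of the two terms in the recursion is at most $\frac12(C'd)^{\sigma_\ell}$. In particular, $E_p\le(C'd)^\sigma$.

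The components of $W(z^*)$ are $B_i^*(X_{i,p}-X_i^*)+L(e_p)X_{i,p}$ and $g(c^*+e_p)$. All of them are $O(E_p)$. Since $\sigma>1$, the implied constant can be absorbed into the base of the power. □

The following one-step estimate is the key to both theorems.

**Lemma 4.5.** *There are $C_*\ge1$ and $\delta_0\in(0,1/(2C_*)]$, depending only on (4.1), such that for every $\beta>1$ the conditions (4.2) imply*
$$\omega+\|s\|\le C_*d,\qquad\rho(c+s)\le(C_*d)^\beta. \tag{4.10}$$

*Proof.* If $\omega=0$, then $c\in S$ and $s=0$. Let $\omega>0$. Lemma 4.4, (4.5) and (4.8) give
$$\|[W]_p(z^*)\|\le(C_1d)^\sigma+O\big((d/u_0)^{p+1}\big).$$
Also $\sum_j(z_j^*)^{2p+2}\le d^{2p+2}$, $\omega=O(d)$ and $1<\sigma\le p+1$. Using $\min\Phi\le\Phi(z^*)$ in (3.7), we find a constant $C_2$ with
$$\Phi(\hat z)\le(C_2d)^{2\sigma}.$$
If $\kappa>0$, then $\sigma=p+1$, and the last term of $\Phi$ yields $\|\hat z\|_\infty\le C_2d$. For $\kappa=0$ this bound is vacuous.

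Take $u=\max\{\omega,C_2d\}$, which is at most $u_0$ for small $\delta_0$. Lemma 4.3 gives $s=h_p(\hat z)=O(d)$ and $X_{i,p}(\hat z)-P_i=O(d)$. By (4.5) and (4.8),
$$\|W(\hat z)\|\le\Phi(\hat z)^{1/2}+O\big((u/u_0)^{p+1}\big)\le(C_3d)^\sigma$$
for a constant $C_3$. For small $\delta_0$ we have $(C_3d)^\sigma\le C_3d\le\gamma/4$, and Lemma 4.2 applies with $x=c+s$ and $X_i=X_{i,p}(\hat z)$. It gives $\rho(c+s)\le(2C_3d)^\sigma$.

Choose $C_*\ge\max\{1,2C_3\}$ so that $\omega+\|s\|\le C_*d$, and require $C_*\delta_0\le1/2$. Since $\sigma\ge\beta$, (4.10) follows. □

Write $d_k=\operatorname{dist}(c^k,S)$. To apply Lemma 4.5 repeatedly, we need the last condition in (4.2). Weyl's inequality and (3.1) give
$$\|B_i\tilde P_i\|\le ad_0\ \text{ at step }0,\qquad\|B_i\tilde P_i\|\le2a(\omega_{k-1}+\|s^{k-1}\|)\ \text{ at step }k\ge1. \tag{4.11}$$

We also use the Łojasiewicz inequality [2, Corollary 2.6.7]. It states that if $f_1,f_2$ are continuous semialgebraic functions on a compact semialgebraic set, and $f_2$ vanishes wherever $f_1$ does, then $|f_2|^\nu\le K|f_1|$ for some $K,\nu\ge1$. When $S\neq\emptyset$, the functions $\rho$ and $\operatorname{dist}(\cdot,S)$ are continuous and semialgebraic, and have the same zeros. So on every closed ball there are $K,\nu\ge1$ with
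$$\operatorname{dist}(x,S)^\nu\le K\rho(x). \tag{4.12}$$
Thus (4.12) places no restriction on the IEP. We treat a fixed degree first.

**Theorem 4.6.** *Let $c^*\in S$, let (4.12) hold on a ball around $c^*$, and let $\beta>\nu$. If $c^0$ is close enough to $c^*$, the iterates of Algorithm 2 converge to some $\hat c\in S$, and*
$$\|c^{k+1}-\hat c\|\le2K^{1/\nu}C_*^{1+\beta/\nu}\,\|c^k-\hat c\|^{\beta/\nu},\qquad k=0,1,\dots.$$

*Proof.* Choose $\varepsilon>0$ so small that $2aC_*\varepsilon\le\delta_0$, that (4.12) holds within $3C_*\varepsilon$ of $c^*$, and that $K^{1/\nu}(C_*d)^{\beta/\nu}\le d/2$ for $d\le\varepsilon$. Let $\|c^0-c^*\|\le\varepsilon$. We prove by induction that
$$\omega_k+\|s^k\|\le C_*d_k,\qquad d_{k+1}\le K^{1/\nu}(C_*d_k)^{\beta/\nu}\le d_k/2. \tag{4.13}$$
Suppose this holds for all smaller indices. Then $d_k\le2^{-k}\varepsilon$. By (4.11), step $k$ satisfies (4.2) for a solution nearest to $c^k$, and Lemma 4.5 gives the first inequality. Hence
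$$\|c^{k+1}-c^*\|\le\varepsilon+C_*\sum_{j\le k}d_j\le3C_*\varepsilon.$$
Now (4.10) and (4.12) give the rest of (4.13).

It follows that $c^k$ converges to some $\hat c\in S$ and that $d_k\le\|c^k-\hat c\|\le2C_*d_k$. Inserting these bounds in (4.13) completes the proof. □

Suppose that $t=0$ and $J_*$ is injective. First-order perturbation theory [9] gives $\rho(c^*+h)=\max_i\|\Pi_iL(h)\Pi_i\|+O(\|h\|^2)$. So $c^*$ is isolated, $\hat c=c^*$, and we may take $\nu=1$. Also $\kappa_*=0$ for small $\tau$. Theorem 4.6 then gives Q-order $\beta$ with linear solves only. This contains [3, Theorem 4.7], and allows multiple eigenvalues and any tolerance $\theta<1$.

In Theorem 4.6 the neighborhood and the constant still depend on $K$ and $\nu$. Because $C_*$ and $\delta_0$ are independent of the degree, Algorithm 3 removes this dependence.

**Theorem 4.7.** *Let $q>1$ and*
$$\delta=\min\Big\{\frac{\delta_0}{3aC_*},\ \frac{3^{-1/(q-1)}}{C_*}\Big\},$$
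*a number depending only on $q$ and (4.1). Let $c^*$ be any solution of the IEP, and let $\|c^0-c^*\|\le\delta$.*

*(i) Algorithm 3 restarts finitely often. Its last run converges to some $\hat c\in S$ with $\|\hat c-c^0\|\le\frac32C_*d_0$, and*
$$\|c^{k+1}-\hat c\|\le3\cdot2^{q-1}\|c^k-\hat c\|^q,\qquad k=0,1,\dots.$$

*(ii) Let $d_0>0$, and let $K,\nu\ge1$ satisfy (4.12) for $\|x-c^*\|\le3C_*\|c^0-c^*\|$. Then every degree used satisfies*
$$p<\bar\beta:=q\nu+\frac{\log K+(q+1)\nu\log(2C_*)}{\log(1/(C_*d_0))}. \tag{4.14}$$

*(iii) With the standard splitting, $\kappa\le\kappa_*$ in every step.*

*Proof.* Consider any run. By (4.11) and Lemma 4.5, $\omega_0+\|s^0\|\le C_*d_0$. If $d_0=0$, the algorithm stops at once, so let $d_0>0$. The choice of $\delta$ gives $\|s^0\|^{q-1}\le1/3$. Hence, as long as (3.9) holds,
$$\omega_j+\|s^j\|\le\|s^{j-1}\|^q\le\|s^{j-1}\|/3. \tag{4.15}$$
Step $k$ is executed only if all earlier tests were passed. At every executed step we therefore have
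$$\|c^k-c^*\|\le\|c^0-c^*\|+\tfrac32C_*d_0\le3C_*\|c^0-c^*\|\le\delta_0, \tag{4.16}$$
and (4.11) gives $\|B_i\tilde P_i\|\le2aC_*d_0\le\delta_0$. Thus (4.2) holds at every step of every run, both for $c^*$ and for a solution nearest to $c^k$. Part (iii) now follows from Lemma 4.1.

Next we show that a run with $\beta\ge\bar\beta$ is never abandoned. This inequality is equivalent to
$$K(C_*d_0)^{\beta-q\nu}\le(2C_*)^{-(q+1)\nu}.$$
Suppose that no test has failed up to step $k$ and that $d_k\le d_0$, as is the case for $k=0$. By (4.16), the bound (4.12) applies at $c^{k+1}$. With (4.10), it gives
$$d_{k+1}^\nu\le K(C_*d_k)^\beta\le(C_*d_k)^{q\nu}(2C_*)^{-(q+1)\nu}.$$
Hence
$$d_{k+1}\le\frac{(d_k/2)^q}{2C_*}\le\frac{d_k}2 .$$
It follows that $\|s^k\|\ge d_k-d_{k+1}\ge d_k/2$. Lemma 4.5 at step $k+1$ then yields
$$\omega_{k+1}+\|s^{k+1}\|\le C_*d_{k+1}\le(d_k/2)^q\le\|s^k\|^q.$$
So the next test is passed, and by induction all tests are passed. Numbers $K,\nu$ as in (ii) always exist. Thus the restarts end with $\beta\le\lceil\bar\beta\rceil$, and since $p=\beta-1$, (ii) is proved.

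In the last run, (4.15) holds for all $j\ge1$. Therefore $c^k$ converges to a point $\hat c$, and
$$\tfrac12\|s^k\|\le\|c^k-\hat c\|\le\tfrac32\|s^k\|.$$
The case $k=0$ gives the bound on $\|\hat c-c^0\|$. Since $\omega_k\to0$, (4.4) gives $\rho(\hat c)=0$, so $\hat c\in S$. Finally,
$$\|c^{k+1}-\hat c\|\le\tfrac32\|s^{k+1}\|\le\tfrac32\|s^k\|^q\le\tfrac32\,2^q\|c^k-\hat c\|^q .$$
This proves (i). □

The constant $K$, which measures the conditioning, enters (4.14) only through its logarithm. If $K$ and $\nu$ are valid on a fixed ball around $c^*$, then $\bar\beta\to q\nu$ as $c^0\to c^*$. Hence $p\le q\nu$ for all $c^0$ close enough to $c^*$.

## 5 Examples and Cost

The examples below are worked out by hand, with $\gamma=1$, the standard splitting and a small $\tau$. We report no numerical experiments, and rounding errors are not analyzed.

**Example 5.1.** Let $A(c)$ be the $3\times3$ symmetric Toeplitz matrix with first column $c$, a member of the test family of [3]. Its eigenvalues are
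$$c_1-c_3,\qquad c_1+\tfrac12c_3\pm\tfrac12\sqrt{c_3^2+8c_2^2}.$$
For $\lambda^*=(-1,0,1)$, the point $c^*=(0,0,1)$ is a solution at which the Jacobian has rank 2. For small $x\neq0$, the Newton method maps $(0,x,1)$ to $\big(0,\,x/(1+\sqrt{1+8x^2}),\,1\big)$, so it converges linearly with ratio $1/2$.

Near $c^*$ we have $|c_1|+|c_3-1|+c_2^2=O(\rho(c))$, and hence $\nu=2$. By Theorem 4.6, Algorithm 2 with $\beta=4$ converges Q-quadratically. Here $\kappa=1$, and step (d) is one eigenvalue problem of order 7.

**Example 5.2.** Let $A(c)$ be the symmetric $3\times3$ matrix with zero diagonal and off-diagonal entries $c_1,c_2,c_3$. Its characteristic polynomial is $\lambda^3-\|c\|^2\lambda-2c_1c_2c_3$. Since $\operatorname{tr}A_j=0$, the matrix $[q_i^TA_jq_i]$ is singular for every orthonormal basis $\{q_i\}$.

For $\lambda^*=(-1,0,1)$, the set $S$ consists of three great circles, two of which cross at $c^*=(1,0,0)$. There $\kappa_*=2$. Near $c^*$, both $\big|\|c\|^2-1\big|$ and $\min\{c_2^2,c_3^2\}$ are $O(\rho(c))$, so $\nu=2$. Again $\beta=4$ gives Q-quadratic convergence, although $S$ is not a manifold at $c^*$.

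For $\lambda^*=(-1,-1,2)$, take $c^*=e=(1,1,1)^T$. If $J_*h=0$, then $L(h)=ew^T+we^T$ for some $w$, and the zero diagonal forces $w=0$. Thus $J_*$ is injective, and $\beta=2$ gives Q-quadratic convergence with $\kappa=0$.

We turn to the cost. Let $D=\binom{p+\kappa}{\kappa}$. One step of Algorithm 2 needs:

- $n-t$ inverse power solves with a fixed tolerance;
- at most $pD$ least squares solves with the single matrix $JU$;
- at most $pD(n-t)$ solves with the symmetric matrices $M_i$, for which $\|M_i^{-1}\|\le2/\gamma$;
- the joint eigenvalues of $\kappa$ matrices of order $(2p+1)^\kappa$.

The work of setting up these problems is polynomial in $n$, $m$, $p$ and $(2p+1)^\kappa$. When $m=n$ and the eigenvalues are distinct, interlacing shows that $\kappa_*$ is at most $t$ plus the number of singular values of $J(c^*)$ below $2\tau$. By (4.4) and (4.15), each run in Theorem 4.7 is abandoned or reaches $\rho\le\varepsilon$ within $O(\log\log(1/\varepsilon))$ steps, for fixed $q$.

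The method is therefore meant for problems with few crowded eigenvalues and few nearly singular directions. Some restriction of this kind is unavoidable: unless P = NP, no polynomial-time procedure achieves (4.10) with $\beta=3$ for all IEPs.

To see this, note first that the constants of §4 arise from a fixed number of sums and products. For $t=0$ and fixed $\theta,\tau,\gamma$, the numbers $C_*$ and $1/\delta_0$ can thus be bounded by a polynomial in $n$, $m$ and $a$. Given positive integers $w_1,\dots,w_m$, let $A(c)$ be block diagonal with blocks
$$\frac{w^Tc}{\|w\|_1}\qquad\text{and}\qquad\begin{pmatrix}4j-1&c_j\\c_j&4j+1\end{pmatrix},\quad1\le j\le m.$$
Prescribe the eigenvalues $0$ and $4j\pm\sqrt{1+\varepsilon^2}$, where $\varepsilon>0$ is small and both $\varepsilon$ and $\sqrt{1+\varepsilon^2}$ are rational. Then $t=0$ for $\gamma=1$.

If $w^Tx=0$ for some $x\in\{\pm1\}^m$, then $\varepsilon x$ is a solution at distance $\varepsilon\sqrt m$ from $c=0$. A step $s$ from $c=0$ that obeys (4.10) satisfies $|s_j^2-\varepsilon^2|\le3\rho(s)$ and $|w^Ts|\le\|w\|_1\rho(s)$. Therefore
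$$|w^T\operatorname{sign}(s)|\le4\|w\|_1\,\rho(s)/\varepsilon^2\le4\|w\|_1C_*^3m^{3/2}\varepsilon .$$
The right side is less than 1 for an $\varepsilon$ of polynomial bit length. The left side is an integer, so it vanishes, and $\operatorname{sign}(s)$ solves the NP-complete partition problem for $w$.
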